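# STRATEGIC-MASS BOUNDS VIA MONOTONE SHARES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A manipulated report adds its own score to an average, and under a cluster cap it also changes the weights of honest reports. The main theorem of the FARR-SC paper (Anonymous, 2027, Theorem 1) shows that the combined cost is $\Theta(\sum_t\varepsilon_t)$, where $\varepsilon_t$ is the strategic mass left after capping. We give a simpler, self-contained proof with the same constants. For the upper bound, an honest report's share is a fraction whose denominator can only grow when reports are added. For the lower bound, we show the learner three reports and place the truth on the side of $1/2$ opposite its expected answer. These steps replace the original case analysis, displaced-mass accounting, and averaging over sign sequences. As a by-product, a second batch shows that the minimax cost with finite cluster caps is exactly $\sum_t\varepsilon_t$.

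## 1 INTRODUCTION

A platform averages reports about an agent and limits the weight of each cluster of sources. An attacker then joins a cluster that is already full. Honest reports in that cluster lose weight relative to honest reports elsewhere. The attacked distribution therefore need not have the form $(1-\varepsilon)P^0+\varepsilon Q$, and the usual contamination bound does not apply directly.

Anonymous (2027), henceforth *the source*, handles this by computing how much honest weight each cluster loses. That computation can be avoided, because only the direction of the change matters: *no honest report gains share when other reports arrive*. All mass that moves must go to strategic reports, and they hold $\varepsilon$ in total.

The converse also shortens. The source draws a hidden world independently for each round, bounds the average error, and extracts a bad sequence. We write the sequence down directly, and it is bad in every round.

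## 2 PROBLEM FORMULATION

In round $t\le T$, a learner sees a finite batch $B_t=H_t\sqcup S_t$ of honest and strategic items, without seeing the partition. Item $e$ has a source, a cluster $g_e$, a confidence, and a score $x_e\in[0,1]$. The two parts have no source in common.

The target $\theta_t$ is the conditional mean of a quality label $Y_t^Q\in[0,1]$, given the clean history, the entity, and the context. Labels of a fixed set $\mathcal V_T$ of rounds are revealed after the corresponding predictions, with arbitrary fixed delays. An *online estimator* computes $\widehat\theta_t$ from what it has seen and from its own randomness. We take $\widehat\theta_t\in[0,1]$, since projecting onto this interval cannot increase the error.

A *fresh audit-blindspot context* is a round with new sources and two possible worlds, $+$ and $-$, that agree on everything visible before the prediction. We write $\theta_t^\pm$ for their targets and $\xi_t$ for the world in force.

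## 3 CAPPED AGGREGATION

**Shares.** Let $w_e\ge0$ be the weight of item $e$ after source caps. Before these caps, weight is proportional to confidence. Let $W_g(B)$ be the total of $w_e$ over the items of a batch $B$ in cluster $g$. A cluster exceeding its cap $C_g\in(0,\infty]$ is scaled down to the cap, so it retains $\min\{W_g(B),C_g\}$. After normalization, item $e\in B$ has share

$$
P_B(e)=\frac{w_e}{\max\{1,\;W_{g_e}(B)/C_{g_e}\}\cdot\sum_g\min\{W_g(B),\,C_g\}}. \tag{1}
$$

**Clean and attacked aggregates.** As in the source, the honest items have positive total weight. Put $P_t^a=P_{B_t}$ and $P_t^0=P_{H_t}$, the latter extended by zero on $S_t$. The strategic mass is $\varepsilon_t=P_t^a(S_t)$. For a fixed-anchor clipping map $f_t:[0,1]\to[0,1]$, define

$$
\widehat\theta_t^0=\sum_e P_t^0(e)f_t(x_e),\qquad
\widehat\theta_t^a=\sum_e P_t^a(e)f_t(x_e).
$$

Write $\alpha_e=P_t^0(e)$ and $n_{\mathrm{eff},t}=1/\sum_{e\in H_t}\alpha_e^2$. Total variation is $\mathrm{TV}(P,Q)=\max_A|P(A)-Q(A)|$, where $A$ ranges over sets of items.

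## 4 THEORY

This section gives the hypotheses and statements. Appendix A contains the complete proofs.

**Assumption 1 (Evidence model).** *In every round:*

*(i) The honest weights $w_e$, the caps $C_g$, and the map $f_t$ are the same in the clean and attacked aggregates.*

*(ii) Honest scores decompose as $x_e=\theta_t+b_e+\zeta_e$, with*

$$
\Big|\sum_{e\in H_t}\alpha_eb_e\Big|\le\beta_t,\qquad
\Big|\sum_{e\in H_t}\alpha_e\big(f_t(x_e)-x_e\big)\Big|\le b_{\mathrm{rob},t}.
$$

*The normalized noise $Z_t=\sqrt{n_{\mathrm{eff},t}}\sum_{e\in H_t}\alpha_e\zeta_e$ satisfies $\mathbb E\exp(\lambda Z_t)\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.*

These conditions ask no more than the source's Appendix A.2. Part (i) is its operation of adding items and applying the same caps again. Honest weights are unchanged because sources are capped separately and no source is shared.

In part (ii), $b_{\mathrm{rob},t}$ is the source's clipping error, written out. The bias condition follows from its bound $|b_e|\le\beta_t$. The noise condition follows by taking expectations in its hypothesis that the weighted noise is conditionally sub-Gaussian with variance proxy $\sigma^2\sum_e\alpha_e^2$. For example, it holds when the $\zeta_e$ are independent, centered, and $\sigma^2$-sub-Gaussian given the weights, since their moment generating functions multiply.

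**Theorem 1 (Strategic-mass bounds; Anonymous, 2027).**

*(a) Under Assumption 1, $\mathrm{TV}(P_t^a,P_t^0)=\varepsilon_t$. For $\delta\in(0,1)$, with probability at least $1-\delta$, all $t\le T$ satisfy*

$$
|\widehat\theta_t^a-\theta_t|\le\beta_t+\sigma\sqrt{\frac{2\log(2T/\delta)}{n_{\mathrm{eff},t}}}+b_{\mathrm{rob},t}+\varepsilon_t .
$$

*(b) For every sequence $\varepsilon_t\in(0,1/2]$, there are fresh audit-blindspot contexts with these strategic masses on which every online estimator has a deterministic sign sequence $\xi$ satisfying*

$$
\mathbb E\,|\widehat\theta_t-\theta_t^{\xi_t}|\ge\frac{\varepsilon_t}{2(1-\varepsilon_t)}\qquad\text{for every }t\in\mathcal V_T .
$$

*In particular,*

$$
\sup_{\xi\in\{+,-\}^{\mathcal V_T}}\mathbb E\sum_{t\in\mathcal V_T}|\widehat\theta_t-\theta_t^{\xi_t}|
\ge\sum_{t\in\mathcal V_T}\frac{\varepsilon_t}{2(1-\varepsilon_t)}
\ge\frac12\sum_{t\in\mathcal V_T}\varepsilon_t .
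$$

*These contexts satisfy Assumption 1 with $f_t(x)=x$ and $\beta_t=\sigma=b_{\mathrm{rob},t}=0$. Hence the dependence on strategic mass is $\Theta(\sum_t\varepsilon_t)$.*

This contains the source's statement, which has $\mathrm{TV}\le\varepsilon_t$ for $\varepsilon_t\le1/2$ in (a) and the summed bound in (b).

The two bounds differ by a factor of up to two. The next result closes that gap and is not needed for Theorem 1. Call an instance *exact* if it satisfies Assumption 1(i) and its clean capped mean $\sum_e\alpha_ex_e$ equals $\theta_t$ in every round.

**Proposition 1 (Sharp constant).** *Suppose two clusters with the same finite cap are available in each round. Over exact instances with prescribed strategic masses $\varepsilon_t\in(0,1/2]$,*

$$
\inf_{\text{estimators}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t\in\mathcal V_T}|\widehat\theta_t-\theta_t|=\sum_{t\in\mathcal V_T}\varepsilon_t .
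$$

## 5 RELATED WORK

The closest work is the source, whose Lemma 1 and Theorem 7 form the only earlier proof of Theorem 1 that we know. The model, the theorem, and the device of hiding two possible strategic subsets in one batch come from there. Its proof also derives that the total capped weight does not decrease, by way of a displacement inequality. We read this fact directly from (1). Our concentration step is the same standard argument (Chernoff, 1952). Table 1 compares the two proofs.

Indistinguishable contaminations are classical in the model of Huber (1964), and Chen et al. (2018, Section 5) turn them into a general minimax lower bound. Deleting the lowest or highest $\varepsilon$ of the mass, as our two worlds do, gives the endpoints in the identification bounds of Horowitz & Manski (1995). Choosing each outcome against the forecast is the diagonal argument familiar from Oakes (1985) and Zhu & Kinzel (1998). We apply it to the expected forecast.

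The property that newcomers make no incumbent better off is *population monotonicity* in fair division (Thomson, 1983). Our upper bound rests on observing that the capped rule has it. In robust aggregation, Portnoy et al. (2020) truncate individual client weights, and Allouah et al. (2024) bound the response of a clipped mean to added weight. Afaq (2026) notes that lowering a group's raw weights can raise its normalized share. This is why both factors in the denominator of (1) must be checked.

## 6 LIMITATIONS

*Scope.* We reprove both directions of the source's Theorem 1. Its selector and calibration guarantees are separate results and are not treated.

*Fixed caps.* The source's main text asks that a cluster cap not increase under attack, while its Appendix A.2 and its proof keep the cap unchanged. We follow the appendix, because the claim is false for caps that may shrink. Take two clusters of cap $1$, each holding one honest item of weight $1$. Add a strategic item of weight $1$ to the first and lower that cluster's cap to $1/2$. The shares move from $(\frac12,\frac12,0)$ to $(\frac16,\frac23,\frac16)$, so $\mathrm{TV}=\frac13$ while $\varepsilon=\frac16$.

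## 7 CONCLUSION

Strategic reports move a capped average by at most their own share, because no honest share increases. Three reports force every learner to pay at least half that amount, and two full clusters force it to pay the whole amount.

## REFERENCES

Kamran Ullah Afaq. FedSALTO: Two-sided filtering for label-skewed federated learning under Byzantine attacks. arXiv:2612.38512, 2026.

Youssef Allouah, Rachid Guerraoui, Lê-Nguyên Hoang, and Oscar Villemaud. Robust sparse voting. In *International Conference on Artificial Intelligence and Statistics*, 2024.

Anonymous. Robust AI-agent reputation via delayed-validation online learning. Under review at the *International Conference on Learning Representations*, 2027.

Mengjie Chen, Chao Gao, and Zhao Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, 46(5), 2018.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *The Annals of Mathematical Statistics*, 23(4), 1952.

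Joel L. Horowitz and Charles F. Manski. Identification and robustness with contaminated and corrupted data. *Econometrica*, 63(2), 1995.

Peter J. Huber. Robust estimation of a location parameter. *The Annals of Mathematical Statistics*, 35(1), 1964.

David Oakes. Self-calibrating priors do not exist. *Journal of the American Statistical Association*, 80(390), 1985.

Amit Portnoy, Yoav Tirosh, and Danny Hendler. Towards federated learning with Byzantine-robust client weighting. arXiv:2004.04986, 2020.

William Thomson. The fair division of a fixed supply among a growing population. *Mathematics of Operations Research*, 8(3), 1983.

Huaiyu Zhu and Wolfgang Kinzel. Antipredictable sequences: Harder to predict than random sequences. *Neural Computation*, 10(8), 1998.

## A THEORY DETAILS

Sections A.1 and A.2 are the whole proof of Theorem 1.

### A.1 UPPER BOUND

*Proof of Theorem 1(a).* Adding items cannot decrease any $W_g$, so it cannot decrease either factor in the denominator of (1). Hence $P_t^a\le P_t^0$ on $H_t$. For any $\varphi:B_t\to[0,1]$, dropping the nonpositive honest terms gives

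$$
\sum_{e\in B_t}\big(P_t^a(e)-P_t^0(e)\big)\varphi(e)\le\sum_{e\in S_t}P_t^a(e)\varphi(e)\le\varepsilon_t. \tag{2}
$$

Replacing $\varphi$ by $1-\varphi$ negates the left side, so its absolute value is also at most $\varepsilon_t$. Indicators give $\mathrm{TV}(P_t^a,P_t^0)\le\varepsilon_t$, with equality at the set $S_t$.

The choice $\varphi(e)=f_t(x_e)$ gives $|\widehat\theta_t^a-\widehat\theta_t^0|\le\varepsilon_t$. By Assumption 1(ii),

$$
|\widehat\theta_t^a-\theta_t|\le\varepsilon_t+b_{\mathrm{rob},t}+\beta_t+|Z_t|/\sqrt{n_{\mathrm{eff},t}} .
$$

Let $u=\sqrt{2\log(2T/\delta)}$. Markov's inequality for $\exp(\pm uZ_t/\sigma)$ gives $\Pr(|Z_t|>\sigma u)\le2\exp(-u^2/2)=\delta/T$. (If $\sigma=0$, then $Z_t=0$ almost surely.) A union bound over $t$ finishes the proof. □

### A.2 MATCHING LOWER BOUND

*Proof of Theorem 1(b).* In round $t\in\mathcal V_T$, show three reports from fresh sources, with

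$$
\text{scores}\quad 0,\ \tfrac12,\ 1\qquad\text{and weights in the ratio}\quad\varepsilon_t:1-2\varepsilon_t:\varepsilon_t .
$$

Use confidences small enough that no cap binds. In world $+$ only the first report is strategic, and in world $-$ only the last is. Both worlds have strategic mass $\varepsilon_t$, and their clean means are

$$
\theta_t^\pm=\tfrac12\pm d_t,\qquad d_t=\frac{\varepsilon_t}{2(1-\varepsilon_t)} .
$$

Let $Y_t^Q$ be an independent Bernoulli label with mean $\theta_t^{\xi_t}$. All other visible data, including rounds outside $\mathcal V_T$, are fixed without reference to the signs. The target equals the clean mean, so Assumption 1 holds with $f_t(x)=x$, $b_e=x_e-\theta_t$, $\zeta_e=0$, and $\beta_t=\sigma=b_{\mathrm{rob},t}=0$.

Choose the signs in time order. The learner encounters them only through earlier labels, so the number $m_t=\mathbb E\,\widehat\theta_t$ depends only on signs already chosen. Set $\xi_t=+$ if $m_t\le\frac12$, and $\xi_t=-$ otherwise. Then

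$$
\mathbb E\,|\widehat\theta_t-\theta_t^{\xi_t}|\ge|m_t-\theta_t^{\xi_t}|\ge d_t. \tag{3}
$$

Summing over $t\in\mathcal V_T$ and using $d_t\ge\varepsilon_t/2$ gives the cumulative bound. □

**Admissibility under the itemwise bias condition.** The batch also meets the source's condition $|b_e|\le\beta_t$ with $\beta_t=1/2$, because the honest scores and the target lie in the same half of $[0,1]$. The source's own fixed batch needs at least this value when $\varepsilon_t<1/2$, since it has honest scores $0$ and $1$. At $\varepsilon_t=1/2$ our middle report has weight zero and can be omitted, and both batches have zero bias.

### A.3 THE SHARP CONSTANT

*Proof of Proposition 1.* On an exact instance, (2) shows that the unclipped capped mean has error at most $\varepsilon_t$ in each round.

For the converse, the sign choice leading to (3) works for any two worlds with the same visible batch and targets $\frac12\pm d_t$. It therefore suffices to achieve $d_t=\varepsilon_t$. The three-report batch does so when $\varepsilon_t=1/2$.

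For $\varepsilon_t<1/2$, take two clusters $g_+,g_-$ of cap $C$. Give each total weight $C/(1-2\varepsilon_t)$, spread over enough fresh sources that no source cap binds. In $g_+$, weight $C$ has score $1$, and the remaining fraction $2\varepsilon_t$ has score $0$. In $g_-$, exchange the two scores. World $\pm$ declares the remaining fraction in $g_\pm$ strategic.

Both clusters have weight at least $C$ with or without the strategic items, so each always has share $1/2$. The strategic mass is thus $\varepsilon_t$. In world $+$, the clean cluster means are $1$ and $2\varepsilon_t$, so the clean capped mean is $\frac12+\varepsilon_t$. By symmetry, it is $\frac12-\varepsilon_t$ in world $-$. Independent Bernoulli labels with these means make the instance exact, and (3) applies with $d_t=\varepsilon_t$. □

## B POSITIONING AGAINST THE ORIGINAL PROOF

Table 1: The steps of the two proofs of Theorem 1.

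| Step | Anonymous (2027) | This proof |
|---|---|---|
| Effect of caps | Define displaced mass, bound it by cases, sum over clusters, compare normalizers | The denominator of (1) is monotone |
| Change in the aggregate | Bound the overlap, pass to total variation, apply duality | Drop the nonpositive terms in (2) |
| Honest noise | Sub-Gaussian tail and union bound | The same |
| Hard batch | Two score groups with hidden subsets | Three reports, one of them strategic |
| Many rounds | Average over two worlds, draw independent signs, extract a sequence | Choose each sign against $\mathbb E\,\widehat\theta_t$, giving (3) in every round |
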